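# An Asymptotic Area Law for Personalized Privacy Fees in Constant Function Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal and Ramseyer let each trader on a constant function market maker (CFMM) choose a privacy requirement, and they derive a privacy fee inversely proportional to the liquidity $L$. Their analysis sets the ordinary trading fee to zero. We ask which privacy fees suffice when a trading fee of $c$ per unit may also pay for the additional arbitrage.

We study finite menus of privacy tiers. Tier $j$ masks amounts in $[-r_j,r_j]$ with pure differential privacy $\varepsilon_j\le1$, at a fixed fee $\gamma_j$. Give each tier a rectangle at the origin, of width $r_j/\varepsilon_j$ and height $\log^+(cr_j/\gamma_j)$. We show that the fees can cover the additional arbitrage if the union of these rectangles has area below $(1-o(1))cL$, and cannot if the area is above $(1+o(1))cL$. This holds for a fixed menu as $cL\to\infty$. True prices and private trading are confined to a range of states that is much wider than $cL$ and has nearly constant liquidity. For one tier and constant liquidity, we determine the least fee for every $c\ge0$, up to a factor $\exp O(1+\sqrt{cL\varepsilon/r})$. For $c>0$ it decays exponentially in $L$.

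## 1 Introduction

A CFMM holds reserves of a volatile asset $X$ and a numeraire $Y$, and quotes prices from a fixed curve. Anyone who reads its quotes before and after a trade can recover the amount traded [1].

Goyal and Ramseyer [10] protect traders by following each trade with a random trade against a hidden account. Each trader chooses a masking interval and a privacy level. The noise creates additional arbitrage, and they call the mechanism *priceable* if a fee that ignores the true price can cover it. They prove that this happens exactly for zero-mean noise. The resulting fee is approximately inversely proportional to liquidity, and it does not depend on the privacy options offered to anyone else.

Deployed CFMMs also charge a trading fee proportional to volume. In [10] it is added to the privacy fee and then set to zero for the analysis. We ask: **how much personalized privacy can the trading fee buy?**

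At first sight it buys none. An arbitrageur can place private orders of amount zero, pay no trading fee, and trade against the accumulated noise. For independent noise, this objection is correct (Proposition 4.7).

A CFMM with memory can do better by delaying the price impact of private orders. With liquidity $L$, withholding $b$ units of impact misprices the asset by $|b|/L$. A trading fee of $c$ per unit covers this error as long as $|b|$ is at most

$$w=cL,$$

which we call the *buffer*. All privacy tiers must share this one buffer.

### 1.1 Our Contributions

We consider a finite menu of tiers $(r_j,\varepsilon_j)$ with $\varepsilon_j\le1$, and call $\sigma_j=r_j/\varepsilon_j$ the *scale* of tier $j$. Non-private orders pay no privacy fee and move the state without noise. A list of privacy fees is *sustainable* if some private mechanism, counting both kinds of fee revenue, loses no more in expectation than a traditional CFMM without fees. True prices and private orders are confined to a working range (§3).

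**An area law.** Let $\mathcal A$ be the area of the union of the rectangles $[0,\sigma_j]\times[0,\log^+(cr_j/\gamma_j)]$. For a fixed menu, constant liquidity on the whole line, and large $w$, we prove

$$\mathcal A\le w-O(\sqrt w)\ \Longrightarrow\ \text{sustainable}\ \Longrightarrow\ \mathcal A\le w+O(\log w).$$

The second implication allows mechanisms with arbitrary memory and biased noise. Theorems 4.2 and 4.4 give finite versions for general curves, under local bounds on the liquidity.

**The price of one tier.** With constant liquidity, the least sustainable fee for every $c\ge0$ is

$$\frac{\sigma^2}{L}\cdot\frac{r}{r+w}\cdot\exp\Big(-\frac w\sigma+O\big(1+\sqrt{w/\sigma}\big)\Big).$$

The order $\sigma^2/L$ obtained in [10] is therefore optimal exactly when $w=O(r)$.

**A cost of personalization.** In a deep pool with constant liquidity and $c>0$, tiers of different scales cannot all receive the exponent they would get alone. Corollary 4.8 gives the largest fraction of it that they can all keep.

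### 1.2 Related Work

#### 1.2.1 Prediction Markets

Cummings, Pennock and Vaughan [4] show that a broad class of noisy market makers without fees cannot combine bounded loss with a constant privacy level. Frongillo and Waggoner [9] restore bounded loss with a flat fee. For one security and $T$ unit orders, their analysis needs a fee of order $\log^2T/(\varepsilon L)$. They handle unbounded horizons by growing the liquidity. Our work differs as follows:

- We keep the curve fixed, and our fees do not depend on the horizon.
- We allow several privacy tiers, as well as non-private orders of any size.
- We separate the fee on volume from the fee per order, and bound the trade-off between them from both sides.

#### 1.2.2 Decentralized Finance

The closest work is [10], from which we take the hidden account, personalized requirements and priceability. The attack model is due to Angeris, Evans and Chitra [1]. Chitra, Angeris and Evans [2] obtain privacy by splitting and shuffling trades within a block. Nakamura [13] computes the loss caused by exogenous privacy noise in the Kyle and Glosten–Milgrom models. We instead optimize over mechanisms, against arbitrary trading strategies.

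Our accounting uses a hidden state whose price stays inside the bid-ask spread. This is the shadow-price idea from markets with transaction costs [11].

#### 1.2.3 Differential Privacy

Dwork et al. [8] privately partition a stream into segments of bounded weight and release noisy totals. Our mechanism has the same outline. Its stopping rule is an instance of the sparse vector technique [12] with Gumbel noise, as studied by Durfee [6]. We add a weighting of the tiers, and an unbiased leak that bounds the withheld impact on every sample path.

Our lower bound uses a packing argument over time, as do the logarithmic lower bounds for continual counting [7]. Cohen et al. [3] prove a logarithmic lower bound for threshold monitoring. Those results concern a single privacy level and require accurate outputs. Here the only requirement is on expected profit, and the tiers must be attacked on different time scales.

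## 2 Preliminaries

### 2.1 Constant Function Market Makers (CFMMs)

Let $\mathcal Y(x)$ be the reserve of $Y$ when the reserve of $X$ is $x$. We assume that $\mathcal Y$ is convex and twice continuously differentiable. The pool opens with reserve $x_0$ and spot price $p_0$. We call $q=x-x_0$ the *state*, and put

$$C(q)=\mathcal Y(x_0+q)-\mathcal Y(x_0)+p_0q .$$

Thus $C$ is convex and $C(0)=C'(0)=0$. The *liquidity* at $q$ is $1/C''(q)$.

Let $\hat p$ be the true price and $v=p_0-\hat p$. Before fees, selling $\Delta$ units of $X$ at state $q$ earns $v\Delta-[C(q+\Delta)-C(q)]$. A negative $\Delta$ is a purchase. The arbitrage available on a traditional CFMM without fees is

$$C^*(v)=\sup_q\,\big(vq-C(q)\big).$$

The *constant-liquidity pool* is the idealization $C(q)=q^2/(2L)$ on all of $\mathbb R$.

### 2.2 Differential Privacy

A *menu* has $k$ tiers. Tier $j$ has masking interval $[-r_j,r_j]$, privacy level $\varepsilon_j\in(0,1]$, and scale $\sigma_j=r_j/\varepsilon_j$. We order the tiers so that $0=\sigma_0<\sigma_1\le\dots\le\sigma_k$. A trader who wants an interval centered elsewhere can add a non-private order.

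We write $\mathrm{Lap}(s)$ for the centered Laplace distribution of scale $s$. Its variance is $2s^2$, and shifting it by $h$ changes its density by a factor of at most $e^{|h|/s}$ [5]. Logarithms are natural, and $\log^+=\max(\log,0)$.

## 3 Model

### 3.1 System Model

Fix a trading fee $c\ge0$, a *price list* $\gamma_1,\dots,\gamma_k>0$, and a *working range* $[-U,U]$. The interval $[-2U,2U]$ must lie in the domain of $C$. For the constant-liquidity pool we take $U=\infty$. There are two kinds of order.

1. A *public order* has any feasible amount $\Delta$. It executes on the curve, pays $c|\Delta|$, and moves the state to $q+\Delta$.
2. A *private order* declares a tier $j$ and has a secret amount $\Delta\in[-r_j,r_j]$. It is available whenever $|q|\le U$. It executes on the curve from $q$ and pays $c|\Delta|+\gamma_j$. The mechanism then publishes a new feasible state, which may be any randomized function of the whole history.

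As in [10], the mechanism can keep private state. A hidden account, assumed sufficiently funded, trades with the pool to bring it to the published state.

### 3.2 Adversary Attack Model

The adversary sees the *transcript*, which consists of all states, public orders and declared tiers. She does not see payments or the hidden account.

A *strategy* chooses each order from the transcript so far. To keep expectations well defined, it makes a bounded number of orders, and its public orders end in a compact set of states. Randomized strategies are mixtures of deterministic ones.

**Definition 3.1 (Privacy).** Two deterministic strategies are *$j$-neighbors* if, along every transcript, they act identically except for the amount of at most one tier-$j$ order. A mechanism is *private* if the transcript laws of any $j$-neighbors satisfy $\Pr[E]\le e^{\varepsilon_j}\Pr'[E]$ for all events $E$.

This is the guarantee that the mechanism of [10] gives against the eavesdropper.

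### 3.3 Arbitrage and Priceability

Call $v$ *admissible* if $v=C'(q)$ for some $q$ in the working range.

**Definition 3.2 (Priceability).** A mechanism is *priceable* if, for every admissible $v$, every strategy has expected profit at most $C^*(v)$ after all fees. A price list is *sustainable* if some private mechanism is priceable with it.

The benchmark charges no fees, so $c$ is the part of the trading fee that may be spent on privacy. The liquidity provider keeps anything charged beyond $c$.

In proofs, we multiply $C$, $v$, $c$ and the $\gamma_j$ by $L$. This change of monetary unit makes $L=1$ and $c=w$.

## 4 Sustainable Price Lists

We compare each privacy fee with the trading fee on a full-size order of its tier.

**Definition 4.1 (Discount and area).** Let $c>0$. The *discount* of tier $j$ is $d_j=\log^+(cr_j/\gamma_j)$. For $0<x\le\sigma_k$, let $D(x)=\max\{d_j:\sigma_j\ge x\}$. The *area* of the price list is

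$$\mathcal A=\int_0^{\sigma_k}D(x)\,dx=\sum_{j=1}^k(\sigma_j-\sigma_{j-1})\max_{i\ge j}d_i .$$

We begin with the limit that every mechanism faces. We have not optimized the numerical constants.

**Theorem 4.2.** *Suppose that $1/L\le C''\le2/L$ on $[-2U,2U]$, and that $w=cL\ge2r_j$ for all $j$. Let $\zeta>0$ satisfy $w/U\le\zeta\le1/2200$. Then every sustainable price list has*

$$\mathcal A\le(1+1100\zeta)\,w+\sigma_k\Big(1+\log\frac{2k}{\zeta^6}\Big).$$

Normalize $L=1$. The trader may confine herself to a smaller range, so we may assume $U=w/\zeta$. Fix a private, priceable mechanism.

A *probe* is a strategy that makes only private orders and, on every path, has total volume at most $2w$ and total privacy fees at most $w^2$. Write $Q$ for its net amount and $q_f$ for its final state. The next lemma shows that the state must track $Q$ to within about $w$ in expectation.

**Lemma 4.3.** *Every probe satisfies*

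$$\mathbb E\big[|q_f|\,\mathbf 1_{|q_f|>U}\big]\le228\zeta w,\qquad \Pr[|q_f|>U]\le228\zeta^2,\qquad |\mathbb E(Q-q_f)|\le(1+114\zeta)w .$$

*Proof.* Let $M$ be the probe's cost, meaning the sum of $C(q+\Delta)-C(q)$ and all fees over its orders. Let $X$ be the supremum of $\mathbb E|q_f|$ over all probes.

Each order has $C(q+\Delta)-C(q)\le|\Delta|(2|q|+w/2)$. Hence

$$M\le2\sum_t|\Delta_t||q_{t-1}|+4w^2,$$

which is bounded. For each $z\in[0,2w)$, stop the probe just before the order that takes its volume past $z$. This gives another probe. Integrating over $z$ yields $\mathbb E\sum_t|\Delta_t||q_{t-1}|\le2wX$, so $\mathbb EM\le4wX+4w^2$.

Take $v=0$ and append a public order to state $0$. Priceability gives

$$\mathbb E\big[C(q_f)-w|q_f|\big]\le\mathbb EM. \tag{1}$$

For $0\le R\le U$, convexity and $C''\ge1$ give $C(q)\ge R|q|-R^2/2$ on the whole domain. Taking $R=6w$ in (1) shows that $X$ is finite and that $5wX\le4wX+22w^2$. Therefore

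$$X\le22w,\qquad \mathbb EM\le92w^2,\qquad \mathbb EC(q_f)\le114w^2 .$$

The first two claims follow because $C(q)\ge U|q|/2$ for $|q|\ge U$.

Now take $v=C'(U)\ge U$ and append a public order to state $U$. The profit minus $C^*(v)$ is

$$v(Q-q_f)+C(q_f)-w|U-q_f|-M .$$

Its expectation is at most zero, so $v\,\mathbb E(Q-q_f)\le wU+114w^2$. Using $-U$ gives the bound in the other direction. ∎

*Proof of Theorem 4.2.* We build a probe that trades almost $\mathcal A$ units and then waits until the state is back near or below where it started.

**Step 1: Choosing the volume.** Put $\Lambda=\log(2k/\zeta^6)$ and $W_{k+1}=0$. For $j=k,\dots,1$, set

$$n_j=\max\Big\{0,\Big\lfloor\frac{d_j-\Lambda-W_{j+1}}{\varepsilon_j}\Big\rfloor\Big\},\qquad W_j=W_{j+1}+n_j\varepsilon_j .$$

Then

$$W_j\le d_j-\Lambda\quad\text{whenever }n_j>0. \tag{2}$$

Also $W_j\ge\max_{i\ge j}d_i-\Lambda-1$. The volume $V=\sum_jn_jr_j$ therefore satisfies

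$$V=\sum_j(\sigma_j-\sigma_{j-1})W_j\ge\mathcal A-\sigma_k(\Lambda+1).$$

We will show that any nonnegative integers $n_j$ satisfying (2) and $V\le2w$ have $V\le(1+1100\zeta)w$. This suffices. If the choice above had $V>2w$, we could remove orders one at a time until $3w/2<V\le2w$. That preserves (2) and contradicts the bound.

**Step 2: An idle schedule.** The trader keeps her own clock $t\in[0,1]$. Let $\delta_j=\zeta^6e^{-W_j}/k$. At each positive multiple of $\delta_j$ she has a *tier-$j$ slot*, in which she places $n_j$ orders of tier $j$. Ties between slots are broken in a fixed order. She *aborts*, placing no further orders, as soon as the state leaves $[-U,U]$.

By (2), her privacy fees total at most

$$\sum_j\frac{n_j\gamma_j}{\delta_j}\le wV\,k\zeta^{-6}e^{-\Lambda}\le w^2 .$$

The *idle strategy* uses amount zero in every order.

Let $q(t)$ be the state after all slots up to time $t$. It is a right-continuous step function. Independently draw $t_0$ uniformly from $[0,1]$ and $J$ uniformly from $[\zeta^4,2\zeta^4]$. Call $t\in[t_0,1)$ *low* if the trader has not aborted by time $t$ and $q(t)\le q(t_0)+\zeta w$.

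Let $N(t)$ be the measure of the low times up to $t$. Put $N=N(1)$ and $\tau(z)=\inf\{t:N(t)>z\}$. The time $\tau(z)$ is finite exactly when $N>z$, and it is then low. At a slot at time $t$, the trader knows whether $\tau(z)<t$.

We claim that

$$\Pr\nolimits_{\rm idle}[N\le2\zeta^4]\le234\zeta^2. \tag{3}$$

An abort has probability at most $228\zeta^2$ by Lemma 4.3. Fix a path with no abort, and divide $[-U,U]$ into at most $3/\zeta^2$ cells of length at most $\zeta w$. If $N\le2\zeta^4$, the path spends at most $2\zeta^4$ time after $t_0$ in the cell of $q(t_0)$. For each cell, such values of $t_0$ have measure at most $2\zeta^4$. Together they contribute at most $6\zeta^2$, which proves (3).

**Step 3: Inserting real orders.** Let $S_j$ be the following modification of the idle strategy. For each $i\ge j$, it uses amount $+r_i$ throughout the first tier-$i$ slot strictly after $\tau(J-\delta_i)$. Thus $S_{k+1}$ is idle. Write $\Pr_j$ for probability under $S_j$.

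The strategies $S_j$ and $S_{j+1}$ agree until $\tau(J-\delta_j)$. Hence

$$\Pr\nolimits_j[N\le J-\delta_j]=\Pr\nolimits_{j+1}[N\le J-\delta_j]\le\Pr\nolimits_{j+1}[N\le J].$$

For fixed $t_0$ and $J$, switch on the nonzero amounts of $S_j$ one at a time. This is a chain of neighbors from the idle strategy to $S_j$, with total privacy loss $W_j$. Under the idle strategy, $N$ is independent of $J$. Therefore

$$\Pr\nolimits_j[J-\delta_j<N\le J]\le e^{W_j}\Pr\nolimits_{\rm idle}[J-\delta_j<N\le J]\le\frac{e^{W_j}\delta_j}{\zeta^4}=\frac{\zeta^2}{k}.$$

Combining these two bounds over all $j$ with (3) gives $\Pr_1[N\le J]\le235\zeta^2$.

**Step 4: Stopping at a low time.** Run $S_1$ until time $\min\{\tau(J),1\}$. This is a probe.

Suppose $N>J$. Since $N(\cdot)$ is 1-Lipschitz, $\tau(J-\delta_i)+\delta_i\le\tau(J)$ for every $i$. All the real orders have then been placed, so $Q=V$ and $q_f\le q(t_0)+\zeta w$.

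On the event $F=\{N\le J\}$ we still have $Q\ge0$. Both $q_f$ and $q(t_0)$ are final states of probes. By Lemma 4.3, each of $\mathbb E[|q_f|\mathbf 1_F]$ and $\mathbb E[|q(t_0)|\mathbf 1_F]$ is at most $U\Pr[F]+228\zeta w\le463\zeta w$. Also $V\Pr[F]\le\zeta w$.

No real order is placed by time $t_0$, so $q(t_0)$ has its idle mean, say $\mu$. We obtain

$$\mathbb E(Q-q_f)\ge V-\mu-928\zeta w .$$

Repeat the construction with negative amounts and with high times in place of low times. The idle strategy is the same, so this second probe has

$$\mathbb E(q_f-Q)\ge V+\mu-928\zeta w .$$

Averaging the two bounds and applying Lemma 4.3 gives $V\le(1+1042\zeta)w$. ∎

The next result shows that area is, to first order, the only obstruction.

**Theorem 4.4.** *Suppose that $C''\le1/L$ on $[-2U,2U]$, and that $w=cL$ satisfies $0<2w\le U$. Then every price list with*

$$\mathcal A\le w-18\,\sigma_k\sqrt{w/\sigma_1}$$

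*is sustainable.*

We give the mechanism in §4.1 and the proof in Appendix A.

**Corollary 4.5 (Area law).** *Fix a menu and $\eta>0$. Consider a sequence of pools with $w=cL\to\infty$ and $U/w\to\infty$, whose liquidity is $(1+o(1))L$ uniformly on $[-2U,2U]$. Eventually every price list with $\mathcal A\le(1-\eta)w$ is sustainable, and none with $\mathcal A\ge(1+\eta)w$ is.*

*Proof.* Apply Theorem 4.4 with the least liquidity on the range. Apply Theorem 4.2 with the greatest liquidity, its buffer $w'=(1+o(1))w$, and $\zeta=\max\{w'/U,\sigma_k/w'\}$. All error terms are $o(w)$. ∎

### 4.1 The Delayed-Release Mechanism

Normalize $L=1$ and set

$$\theta=\frac{9\sigma_k}{\sqrt{w\sigma_1}},\qquad \rho=\frac{\sigma_k}{1-\theta},\qquad s=\frac{6\sigma_k}{\theta},\qquad g_j=\varepsilon_je^{-d_j}.$$

Let $\operatorname{clip}(b)$ be the point of $[-\rho,\rho]$ nearest to $b$. Let $\varphi_u(\beta)$ be the solution at time $u$ of $\dot b=-\operatorname{clip}(b)$ with $b(0)=\beta$.

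The mechanism runs in epochs. Each epoch starts with $b_0=A_0=0$ and $G_0=H_0=1$. Public orders leave these variables unchanged. We write $\sigma[t]$, $g[t]$ and so on for the tier parameters of the epoch's $t$-th private order. On that order, with amount $\Delta_t$, the mechanism does the following.

1. Update
$$A_t=A_{t-1}+\frac{(1-\theta)|\Delta_t|}{\sigma[t]},\qquad H_t=H_{t-1}+g[t]\,G_{t-1}e^{A_t},\qquad G_t=(1+g[t])\,G_{t-1}.$$
2. Put $\ell_t=\log(H_t/H_{t-1})$ and $p_t=1-e^{-\ell_t}$.
3. Put $\beta_t=b_{t-1}+\Delta_t$, $\;b_t=\varphi_{\ell_t}(\beta_t)$, and $m_t=b_t+(\beta_t-b_t)/p_t$.
4. With probability $1-p_t$, publish the old state $q$ again.
5. Otherwise, *release*. Draw $Z=m_t+\mathrm{Lap}(s)$, and if $|Z|>3w/2$ replace it by $\operatorname{sign}(Z)(3w/2+s)$. Publish $q+Z$ and start a new epoch.

We call $b_t$ the *backlog*. In an epoch with no real volume, a tier-$j$ order causes a release with probability at most $g_j$, and its privacy fee pays for that risk. Real volume makes a release more likely, and the trading fee on that volume pays for the increase.

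Under pure privacy, no amount of volume can force a release that zero volume would not also force. The backlog therefore leaks toward zero in step 3. The definition of $m_t$ restores the leaked amount in expectation.

### 4.2 Relation Between Privacy Fee, Trading Fee and Liquidity

For a single tier we can treat buffers of every size.

**Theorem 4.6.** *Consider the constant-liquidity pool with one tier $(r,\varepsilon)$, where $\varepsilon\le1$ and $\sigma=r/\varepsilon$. For every $c\ge0$, the infimum of the sustainable privacy fees is*

$$\gamma^*=\frac{\sigma^2}{L}\cdot\frac r{r+w}\cdot\exp\Big(-\frac w\sigma+O\big(1+\sqrt{w/\sigma}\big)\Big),$$

*where $w=cL$ and the implied constant is absolute.*

There are three regimes. The fee has order $\sigma^2/L$ for $w\le r$, and order $\sigma^2r/(cL^2)$ for $r\le w\le\sigma$. Beyond that it decays exponentially, although it never reaches zero. These savings require memory.

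**Proposition 4.7.** *In the same setting, suppose that each private order moves the state by $\Delta$ plus independent noise whose law depends only on $\Delta$. If this mechanism is private and priceable, then $\gamma\ge\sigma^2/(3L)$, whatever the trading fee.*

Both results are proved in Appendix B. Appendix C treats the constant product CFMM.

### 4.3 The Cost of Personalization

Offered alone, tier $j$ can have discount $(1+o(1))w/\sigma_j$ as $w\to\infty$. When it shares the pool with other scales, the tiers cannot all keep this discount.

**Corollary 4.8.** *Fix a menu, $c>0$ and $\alpha>0$, and let $\kappa=\sum_j(1-\sigma_{j-1}/\sigma_j)$. In the constant-liquidity pool with $L$ sufficiently large, the price list with discounts $d_j=\alpha w/\sigma_j$ is sustainable if $\alpha<1/\kappa$. It is not sustainable if $\alpha>1/\kappa$.*

*Proof.* Its area is $\alpha\kappa w$. Apply Corollary 4.5. ∎

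If the scales double from tier to tier, the threshold is $2/(k+1)$. In general $\kappa\le1+\log(\sigma_k/\sigma_1)$. The loss is thus controlled by the range of the scales, however many tiers lie in that range.

## 5 Conclusions

When trading fees may pay for privacy, a deep pool of nearly constant liquidity has a single resource to divide among its privacy tiers, the buffer $cL$. A price list uses an amount of it equal to its area, up to lower-order terms.

Several questions remain. Our two error terms, $O(\log w)$ and $O(\sqrt w)$, do not match. For pools with finite reserves, we prove priceability only for true prices in the working range. We also do not treat approximate privacy, several risky assets, or the capital needed by the hidden account.

## A Proof of Theorem 4.4

The hypothesis reads $\mathcal A\le(1-2\theta)w$. Since $\mathcal A\ge0$, it implies

$$\theta\le\tfrac12,\qquad w\ge324\sigma_k,\qquad \sigma_k\le\theta w,\qquad s\le w/27,\qquad \rho\le2\sigma_k\le\sigma_k/\theta .$$

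Within an epoch, put $a_t=A_t-A_{t-1}\le(1-\theta)\varepsilon[t]$ and $V_t=\sum_{u\le t}|\Delta_u|$. Since $G_t=1+\sum_{u\le t}g[u]G_{u-1}$, we have

$$G_t\le H_t\le G_te^{A_t},\qquad p_t\le g[t]\,e^{A_t}\le g[t]\,e^{V_t/\sigma_1}. \tag{4}$$

### A.1 The backlog stays within the buffer

**Lemma A.1.** *On every path, $|b_t|\le\min\{V_t,w\}$.*

*Proof.* The flow moves toward zero, so $|b_t|\le V_t$.

Fix $0\le i<t$ and $x\in(0,\sigma_k]$. Consider the orders $u\in(i,t]$ with $\sigma[u]\ge x$. Let $B_u$ be the running sum of $a_u$ over these orders, and let $B(x)$ be the total. Each of them has $g[u]\ge a_ue^{-D(x)}$ and $A_u-A_i\ge B_u$. Using (4), $G_{u-1}\ge G_i$, and $ae^B\ge e^B-e^{B-a}$, we get

$$\frac{H_t}{H_i}\ge1+e^{-D(x)}\sum_ua_ue^{B_u}\ge1+e^{-D(x)}\big(e^{B(x)}-1\big)\ge e^{B(x)-D(x)} .$$

Thus $B(x)\le D(x)+\log(H_t/H_i)$. Now integrate over $x$. Since $\int_0^{\sigma_k}B(x)\,dx=(1-\theta)(V_t-V_i)$, this gives

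$$V_t-V_i-\rho\log(H_t/H_i)\le\frac{\mathcal A}{1-\theta}. \tag{5}$$

Let $z_t=(|b_t|-\rho)_+$. The flow has speed $\rho$ outside $[-\rho,\rho]$, so

$$z_t\le\big(z_{t-1}+|\Delta_t|-\rho\ell_t\big)_+ .$$

Unrolling this recursion from $z_0=0$ and applying (5) gives $z_t\le\mathcal A/(1-\theta)$. Hence $|b_t|\le(\sigma_k+\mathcal A)/(1-\theta)\le w$. ∎

### A.2 The released amount

Write $m_t=m(\beta_t,\ell_t)$, and let $f(b)=b+\operatorname{clip}(b)$. Differentiating $e^{-u}\varphi_u(\beta)$ shows that

$$m(\beta,\ell)=\frac{\beta-e^{-\ell}\varphi_\ell(\beta)}{1-e^{-\ell}}=\frac1{1-e^{-\ell}}\int_0^\ell f(\varphi_u(\beta))\,e^{-u}\,du .$$

The flow is 1-Lipschitz in $\beta$ and $\rho$-Lipschitz in $u$, and $f$ is 2-Lipschitz. So $m$ is 2-Lipschitz in $\beta$, and

$$\Big|\frac{\partial m}{\partial\ell}\Big|=\frac{|f(\varphi_\ell(\beta))-m|}{e^\ell-1}\le\frac{2\rho\ell}{e^\ell-1}\le2\rho. \tag{6}$$

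We also have $|m_t|\le|\beta_t|+\rho\le w+3\sigma_k\le3w/2$. Exponential tails are memoryless, so step 5 replaces each tail of $Z$ by its conditional mean. Therefore

$$\mathbb EZ=m_t,\qquad \operatorname{Var}Z\le2s^2,\qquad |Z|\le2w .$$

In particular, the published state lies in $[-2U,2U]$.

### A.3 Privacy

Let the adversary also see which orders cause releases. Fix a transcript and two $j$-neighbors. The transcript's density factors over epochs, and only one factor can differ. Suppose the differing order is number $i$ in that epoch. Mark the second strategy with primes, and assume without loss of generality that $\alpha=a_i'-a_i\ge0$. Then $\alpha\le(1-\theta)\varepsilon_j$.

From order $i$ onward, every increment of $H$ is multiplied by $e^\alpha$. For $t\ge i-1$ this gives

$$H'_t/H_t=1+(e^\alpha-1)(1-H_{i-1}/H_t).$$

This ratio is nondecreasing in $t$ and lies in $[1,e^\alpha]$. Consequently $\ell'_t\ge\ell_t$ and $\sum_t(\ell'_t-\ell_t)\le\alpha$.

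The probability of no release through order $t$ is $1/H_t$. The probability that the epoch ends at order $t\ge i$ is

$$\frac{H_t-H_{t-1}}{H_{t-1}H_t}.$$

Under the primed strategy, the numerator is multiplied by $e^\alpha$ and the denominator by a factor in $[1,e^{2\alpha}]$. Both probabilities thus change by a factor in $[e^{-\alpha},e^\alpha]$.

Suppose the epoch ends at order $t$. The Lipschitz bounds on the flow give

$$|\beta'_t-\beta_t|\le2r_j+\rho\sum_{u<t}(\ell'_u-\ell_u).$$

By §A.2,

$$|m'_t-m_t|\le4r_j+2\rho\alpha\le6\sigma_k\varepsilon_j=s\theta\varepsilon_j .$$

The value $Z$ is a function of $m_t+\mathrm{Lap}(s)$, so it adds at most $\theta\varepsilon_j$ to the privacy loss. The total is at most $\varepsilon_j$.

### A.4 Priceability

Let $\tilde C$ agree with $C$ on $[-2U,2U]$ and continue along its tangents outside. Then $\tilde C\le C$ and $\tilde C'$ is 1-Lipschitz. For admissible $v$, we have $\sup_y(vy-\tilde C(y))=C^*(v)$.

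Let $b$ and $V$ be the backlog and volume of the current epoch, and let $\Pi$ be the trader's profit so far. Define

$$y=q+b,\qquad \chi=\tfrac w2\min\{V,\sigma_1\},\qquad \Psi=\Pi+\tilde C(y)-vy+(C-\tilde C)(q)+\chi .$$

Initially $\Psi=0$, and at all times $\Pi\le\Psi+C^*(v)$. It suffices to show that $\Psi$ is a supermartingale.

**Public orders.** The change in $\Psi$ is

$$[\tilde C(y+\Delta)-\tilde C(y)]-[\tilde C(q+\Delta)-\tilde C(q)]-w|\Delta|\le-(w-|b|)|\Delta|\le0. \tag{7}$$

**Private orders.** Here $C=\tilde C$ at $q$, at $q+\Delta_t$, and at the next published state. Let $y^+$ be the next value of $y$. Since $p_tm_t+(1-p_t)b_t=\beta_t$, we have $\mathbb Ey^+=y+\Delta_t$.

For the variance, use $|\beta_t-b_t|\le\rho\ell_t$ and $\ell^2e^{-\ell}\le(1-e^{-\ell})^2$. These give

$$\operatorname{Var}y^+=p_t\operatorname{Var}Z+\frac{1-p_t}{p_t}(\beta_t-b_t)^2\le p_t(2s^2+\rho^2)\le\frac{73\sigma_k^2}{\theta^2}\,p_t\le w\sigma_1p_t .$$

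Hence $\mathbb E\tilde C(y^+)\le\tilde C(y+\Delta_t)+w\sigma_1p_t/2$.

Put $\chi_t=\frac w2\min\{V_t,\sigma_1\}$. A release resets $\chi$ to zero. Arguing as in (7), the expected change in $\Psi$ is at most

$$\big[\chi_t-\chi_{t-1}-(w-|b_{t-1}|)|\Delta_t|\big]+\big[\tfrac w2\,p_t(\sigma_1-V_t)_+-\gamma[t]\big].$$

The first bracket is nonpositive. If $V_{t-1}\ge\sigma_1$, then $\chi_t=\chi_{t-1}$ and $|b_{t-1}|\le w$. Otherwise Lemma A.1 gives $|b_{t-1}|\le\sigma_1\le w/2$, while $\chi_t-\chi_{t-1}\le w|\Delta_t|/2$.

For the second bracket, use (4) and $(1-z)e^z\le1$:

$$\tfrac w2\,p_t(\sigma_1-V_t)_+\le\tfrac w2\,\sigma_1g[t]\le w\,r[t]\,e^{-d[t]}\le\gamma[t].$$

So $\Psi$ is a supermartingale. Strategies have bounded length, so $\mathbb E\Pi\le C^*(v)$. ∎

## B Proofs for a Single Tier

Normalize $L=1$ and fix a private, priceable mechanism. Let $\mathbb E_+$, $\mathbb E_0$ and $\mathbb E_-$ refer to $n$ private orders of amounts $r$, $0$ and $-r$ respectively. Let $q$ be the final state, and put $\psi(q)=\operatorname{sign}(q)(|q|-w)_+$.

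At $v=0$, a public order to the nearest point of $[-w,w]$ earns $\psi(q)^2/2$. Priceability therefore gives

$$\mathbb E_0\psi(q)^2\le2n\gamma. \tag{8}$$

The other two transcript laws have densities in $[e^{-n\varepsilon},e^{n\varepsilon}]$ with respect to the idle law. Applying (8) to each prefix shows that all states are square integrable under all three laws.

Now append a public order to state $v$. With $Q$ and $M$ denoting net amount and cost as before, the profit minus $C^*(v)$ is $v(Q-q)+q^2/2-w|v-q|-M$. Take expectations, divide by $|v|$, and let $v\to\pm\infty$. Under each of the three laws,

$$|\mathbb E(Q-q)|\le w. \tag{9}$$

*Proof of Theorem 4.6.*

**Case 1: $w\ge2200\sigma$.** Apply Theorem 4.2 with $\zeta=\sigma/w$, and Theorem 4.4. They give

$$wr\,e^{-w/\sigma-O(\log(w/\sigma))}\le\gamma^*\le wr\,e^{-w/\sigma+18\sqrt{w/\sigma}} .$$

The ratio of $wr$ to $\sigma^2r/(r+w)$ lies in $[1,2(w/\sigma)^2]$, so it is absorbed in the error term.

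**Case 2: $w<2200\sigma$.** We must show that $\gamma^*=\Theta(\sigma^2r/(r+w))$.

For the lower bound, take $n=\max\{1,\lceil4w/r\rceil\}$. By (9), $\mathbb E_+\psi\ge nr-2w\ge nr/2$, and likewise $\mathbb E_-\psi\le-nr/2$. The density bounds and (8) give

$$nr\le2\sinh(n\varepsilon)\,\mathbb E_0|\psi|\le2n\varepsilon e^{n\varepsilon}\sqrt{2n\gamma}.$$

Hence $\gamma\ge\sigma^2e^{-2n\varepsilon}/(8n)$. This is the required bound, because $n\le4(r+w)/r$ and $n\varepsilon\le1+4w/\sigma=O(1)$.

For the upper bound, take $n=\lfloor w/r\rfloor+1$. Withhold the impact of private orders, and after every $n$ of them release their sum plus $\mathrm{Lap}(2\sigma)$. One order changes the sum by at most $2r$, so this is private. The backlog before any order has magnitude at most $(n-1)r\le w$.

Charge $\gamma=4\sigma^2/n\le8\sigma^2r/(r+w)$. Use the potential $\Psi$ of §A.4, with $\chi$ equal to the privacy fees collected in the current batch. By (7), orders that cause no release do not increase $\Psi$. At a release, the noise adds half its variance, $4\sigma^2$, in expectation. The batch's fees $n\gamma=4\sigma^2$ offset this, so the mechanism is priceable. ∎

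*Proof of Proposition 4.7.* Since (9) holds for every $n$, the noise has mean zero at $\Delta\in\{0,\pm r\}$. Let $\omega^2$ be its variance at $\Delta=0$. By (8) and the triangle inequality, $\omega\sqrt n-w\le\sqrt{2n\gamma}$ for all $n$. Hence $\gamma\ge\omega^2/2$.

For $n=1$, the density bounds give $2r=\mathbb E_+q-\mathbb E_-q\le2\omega\sinh\varepsilon$. Since $\varepsilon\le1$, we conclude that $\gamma\ge r^2/(2\sinh^2\varepsilon)\ge\sigma^2/3$. ∎

## C The Constant Product CFMM

For $\mathcal Y(x)=p_0x_0^2/x$, the liquidity at reserve $x$ is $(x/x_0)^3L_0$, where $L_0=x_0/(2p_0)$. A trading fee $c=\nu p_0$ gives the buffer $w_0=\nu x_0/2$ at the opening state.

Take $U=x_0/20$, which admits true prices from about $0.91p_0$ to $1.11p_0$. On $[-2U,2U]$ the liquidity lies between $0.729L_0$ and $1.331L_0$. Fix one tier and a sufficiently small $\nu>0$. Theorems 4.2 and 4.4 then show that the least privacy fee is $\exp(-\Theta(\nu x_0/\sigma))$ as $x_0\to\infty$.

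If instead $U=\sqrt\nu\,x_0$, with $\nu\to0$ and $\nu x_0\to\infty$, Corollary 4.5 applies. The threshold area is then $(1+o(1))\nu x_0/2$.

For example, let $x_0=10^8$, $p_0=1$, $\nu=0.003$ and $U=x_0/20$, with $r=100$ and $\varepsilon=1$. A full-size order pays a trading fee of $0.3$. The binary mechanism used in [10] charges about $4.7\times10^{-4}$ for a zero order at the opening state. Theorem 4.4 applies with $w=109{,}350$, and shows that a privacy fee of $0.3\,e^{-498}$ is sustainable on this range.
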